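# Pareto fronts of finite-dimensional D.C. vector optimization problems: sharp regularity and the threshold for universality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how irregular the Pareto front of a D.C. vector optimization problem with $n$ variables and $m\ge2$ objectives can be. The ordering cone is closed, convex and pointed, with nonempty interior, and the constraints are convex or satisfy a local error bound. Up to a set of zero $(m-1)$-dimensional measure, the front is covered by countably many hypersurfaces of class $C^2$ if $n<m$, and of class $C^{1,1/3}$ if $n=m$. For $n=m$ no modulus $o(t^{1/3})$ is valid for all problems, and for $n>m$ no modulus at all is. Moreover, every nonempty compact weakly nondominated set is the front of such a problem on a compact set if and only if $n\ge 2m-1$. The exponent $1/3$ comes from a regularity theorem for marginal functions: minimizing a D.C. function over a compact interval in one variable gives a function whose gradient is locally in $W^{1/3,3/2}$.

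**Keywords:** D.C. mappings; Pareto front; marginal functions; multipliers; higher-order rectifiability; Morse–Sard theorem.

## 1. Introduction

In vector optimization, a decision maker usually wants the whole set of optimal values, called the Pareto front, together with the rates at which objectives can be traded along it. These rates are the normals to the front, and they serve as multipliers in optimality conditions. It is therefore natural to ask how regular the front is.

For convex problems, the front lies on the boundary of a convex set, so it is twice differentiable almost everywhere. For generic, sufficiently smooth problems, the theory initiated by Smale (1973) describes the solutions by stratifications (de Melo, 1976; Lovison and Pecci, 2014). Neither approach applies to the difference-of-convex (D.C.) problem

$$
(P):\quad \begin{cases} K-\text{Min} & F(x):=G(x)-H(x)\\ \text{subject to:} & x\in C\ \text{ and }\ F_1(x):=G_1(x)-H_1(x)\in -K_Z.\end{cases}
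$$

Here $K\subset\mathbb R^m$ and $K_Z\subset\mathbb R^{m_1}$ are closed convex pointed cones with nonempty interiors, $G,H:\mathbb R^n\to\mathbb R^m$ are $K$-convex, $G_1,H_1:\mathbb R^n\to\mathbb R^{m_1}$ are $K_Z$-convex, and $C\subset\mathbb R^n$ is closed and convex. We write $(P_1)$ for the problem without the cone constraint.

Work on $(P)$ has concentrated on conditions at a single point. For instance, Gadhi and Metrane (2004) and Guo and Li (2014) gave optimality conditions in terms of $\varepsilon$-subdifferentials. More recently, Gadhi and Amrani Zerrifi (2025) obtained multiplier rules for $\varepsilon$-weak local quasi-efficient solutions, in which the multiplier of the necessary condition may depend on the chosen subgradient of $H$. These results do not say how the multiplier varies along the front. Nor do they say whether the D.C. structure restricts the front at all, given that any compact set of mutually nondominated points already lies on a Lipschitz graph.

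We answer both questions. Suppose that the constraints satisfy a local error bound, which is automatic for $(P_1)$. Then, up to a set of zero $(m-1)$-dimensional measure, the following holds.

| Number of variables | Class of countably many hypersurfaces covering the front |
|---|---|
| $n\le m-1$ | $C^2$ (Theorem 2) |
| $n=m$ | $C^{1,1/3}$, and in general nothing better (Theorems 2 and 5) |
| $n\ge m+1$ | $C^1$, with no universal modulus for the normal (Theorem 5) |

For compact $C$, every candidate front occurs if and only if $n\ge2m-1$ (Theorems 3 and 4). For $(P_1)$ with compact $C$ and $n=m$, the multiplier can be chosen independently of the subgradient of $H$, and as a $1/3$-Hölder function of the optimal value, outside a part of the front of arbitrarily small measure (Corollary 1).

The first row of the table follows from classical facts. The main work concerns the second row and the threshold $2m-1$. The central step is Theorem 1, on functions $\min_{x\in I}f(u,x)$ with $f$ D.C. and $I$ a compact interval.

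The closest earlier results known to us are of three kinds. Pavlica and Zajíček (2006) proved the Morse–Sard theorem for D.C. maps on the plane, completing an argument of Landis. Kiselman (1986) studied the smoothness lost when a smooth convex function is minimized in one variable. Bolte, Le, Pauwels and Vaiter (2024) proved universality results for value functions of bilevel programs. To our knowledge, neither the exponent $1/3$ nor the threshold $2m-1$ has appeared before. Borrowed techniques are credited where they are used.

Section 2 collects the preliminaries. Section 3 gives necessary conditions for a set to be a front. Section 4 gives a sufficient condition and proves sharpness. Section 5 concludes.

## 2. Preliminaries

Throughout, $m\ge2$, $k:=m-1$, $|\cdot|$ is the Euclidean norm, and $\mathcal H^s$ is Hausdorff measure. A subset of $\mathbb R^m$ is *null* if it is $\mathcal H^k$-null. For a convex function $h$ and $\delta\ge0$, we write

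$$
\partial_\delta h(x)=\{p:\ h(x')\ge h(x)+\langle p,x'-x\rangle-\delta\ \text{ for all }x'\},\qquad \partial h=\partial_0h .
$$

Our statements are invariant under linear changes of coordinates. We may therefore write points of $\mathbb R^m$ as $(u,t)\in\mathbb R^k\times\mathbb R$ and assume that, for some $\Lambda\ge1$,

$$
\{t\ge\Lambda|u|\}\subset K\subset\{t\ge|u|\}. \tag{1}
$$

Put $e=(0,1)$ and $F=(a,b)$, with $a$ valued in $\mathbb R^k$. Note that $y+(1+\Lambda)|y|e\in K$ for all $y$. If $A\subset\mathbb R^m$ is nonempty and compact, then $A+K$ is the epigraph of a Lipschitz function $\varphi_A$. The weakly minimal points of $A$ are exactly its points on the graph of $\varphi_A$.

A map $F$ on an open convex set is *D.C.* if its components are differences of convex functions. Equivalently, it has a *control function*: a convex $h$ such that $h+\langle\zeta,F\rangle$ is convex whenever $|\zeta|\le1$. Differences of $K$-convex maps are D.C., because the dual cone $K^*$ contains a basis. Conversely, if $h$ controls $F$, then $G=F+(1+\Lambda)he$ and $H=(1+\Lambda)he$ are $K$-convex.

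For $x_\lambda=\lambda x+(1-\lambda)x'$ with $0\le\lambda\le1$, we have

$$
|\lambda F(x)+(1-\lambda)F(x')-F(x_\lambda)|\le\lambda h(x)+(1-\lambda)h(x')-h(x_\lambda). \tag{2}
$$

If $F$ is differentiable at $x$ and $p\in\partial h(x)$, then $p+F'(x)^{\top}\zeta$ is a subgradient of $h+\langle\zeta,F\rangle$ at $x$. Hence

$$
|F(x')-F(x)-F'(x)(x'-x)|\le h(x')-h(x)-\langle p,x'-x\rangle. \tag{3}
$$

If $h$ is differentiable at $x$, then so are the convex functions $h\pm\langle\zeta,F\rangle$, and $F$ is strictly differentiable at $x$.

We use four known facts.

- **(F1)** Compositions of locally D.C. maps between open subsets of Euclidean spaces are locally D.C. A locally D.C. map on an open convex set is D.C. (Hartman, 1959).
- **(F2)** The inverse of a bi-Lipschitz, locally D.C. homeomorphism between open subsets of $\mathbb R^n$ is locally D.C. (Veselý and Zajíček, 1989).
- **(F3)** The nondifferentiability points of a convex function on $\mathbb R^n$ are covered by countably many graphs, in suitable coordinates, of D.C. functions on $\mathbb R^{n-1}$ (Zajíček, 1979).
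- **(F4)** A convex function on $\mathbb R^n$ agrees with a $C^2$ function outside a set of arbitrarily small measure (see Alberti, 1994).

**Definition 1** *Let $\Omega$ be the feasible set of $(P)$. A point $\bar x\in\Omega$ is weakly efficient if $F(x)-F(\bar x)\notin-\operatorname{int}K$ for all $x\in\Omega$. It is a weak local efficient solution if this holds for all $x\in\Omega$ near $\bar x$. It is regular if, for some $\kappa$ and all $x$ near $\bar x$,*

$$
\operatorname{dist}(x,\Omega)\le\kappa V(x),\qquad V(x):=\operatorname{dist}(x,C)+\operatorname{dist}(F_1(x),-K_Z).
$$

*The Pareto front $\Sigma(P)$ is the set of values of $F$ at weakly efficient points. We denote by $W(P)$ the set of values of $F$ at regular weak local efficient solutions. A front is any nonempty compact set $\Sigma\subset\mathbb R^m$ with $(\Sigma-\Sigma)\cap\operatorname{int}K=\emptyset$.*

Every feasible point of $(P_1)$ is regular. If $\Omega$ is nonempty and compact, then $\Sigma(P)$ is a front and $F(\Omega)\subset\Sigma(P)+K$. In the other direction, for any front $\Sigma$,

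$$
\Sigma\subset F(\Omega)\subset\Sigma\cup(\Sigma+\operatorname{int}K)\quad\Longrightarrow\quad\Sigma(P)=\Sigma. \tag{4}
$$

**Example 1** *Some regularity of the constraints is needed for our questions to be meaningful. Given a front $\Sigma$, take $n=m$, $F(x)=x$ and the D.C. constraint $\operatorname{dist}(x,\Sigma)^2\le0$. Then $\Sigma(P)=\Sigma$.*

The next notion follows Anzellotti and Serapioni (1994). A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Definition 2** *A $C^1$ hypersurface is of class $C^{1,\omega}$ if its unit normal has, locally, modulus of continuity $O(\omega)$. For $\omega(t)=t^\alpha$ we write $C^{1,\alpha}$. A set is $C^{1,\omega}$-rectifiable (respectively, $C^2$-rectifiable) if it is covered, up to a null set, by countably many hypersurfaces of that class. It is purely $C^{1,\omega}$-unrectifiable if it meets every $C^{1,\omega}$ hypersurface in a null set.*

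The usual exact penalty argument removes the constraints. For $M\in\mathbb N$, put $F_M=F+MVe$. This map is D.C. by (F1), and it equals $F$ on $\Omega$.

**Lemma 1** *Let $\bar x$ be regular. There is $M\in\mathbb N$ such that $F_M(x)\in F(x')+K$ whenever $x$ is near $\bar x$ and $x'$ is a nearest point of $\Omega$ to $x$. In particular, if $\bar x$ is a weak local efficient solution of $(P)$, then it is one for the unconstrained minimization of $F_M$.*

**Proof** If $F$ is $L$-Lipschitz near $\bar x$, then $|F(x)-F(x')|\le L\kappa V(x)$. Take $M\ge(1+\Lambda)L\kappa$. The second assertion follows because $x'\to\bar x$ as $x\to\bar x$. ∎

We also need a Morse–Sard lemma. For $k=1$, part (ii) is contained in Pavlica and Zajíček (2006). Our proof combines the parametrization of Minty (1962) with a density argument familiar from the $C^{1,1}$ case (see Bates, 1993).

**Lemma 2**

*(i) If $F$ is D.C. on an open convex subset of $\mathbb R^n$, then $\mathcal H^{n/2}\big(F(\{x:F'(x)=0\})\big)=0$.*

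*(ii) Let $a:\mathbb R^{k+1}\to\mathbb R^k$ have control function $h$. The values of $a$ at points where $h$ is differentiable and $\operatorname{rank}a'<k$ form a Lebesgue null set.*

**Proof** (i) For each $x$ with $F'(x)=0$, choose $p\in\partial h(x)$ and put $z=x+p$. For two such points, (3) gives

$$
|F(x')-F(x)|\le\langle p'-p,x'-x\rangle\le|z'-z|^2 .
$$

Thus $\tilde F(z):=F(x)$ extends to the closure $A$ of the set of these $z$, and satisfies $|\tilde F(z')-\tilde F(z)|\le|z'-z|^2$. It therefore maps Lebesgue null subsets of $A$ to $\mathcal H^{n/2}$-null sets.

Let $z$ be a density point of $A$ and let $N\in\mathbb N$. For small $\rho$, every point of $B(z,\rho)$ is within $\rho/N$ of $A$. Hence each $z'\in A\cap B(z,\rho)$ is joined to $z$ by $N$ steps in $A$, each of length at most $3\rho/N$. This gives $|\tilde F(z')-\tilde F(z)|\le9\rho^2/N$. By Vitali's covering lemma, a bounded set of density points has an image of $\mathcal H^{n/2}$-measure $O(N^{-n/2})$. Let $N\to\infty$.

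(ii) Fix the rank $j<k$. If $j=0$, apply (i), noting that $(k+1)/2\le k$.

If $j\ge1$, work near one point of rank $j$ at which $h$ is differentiable. After permuting coordinates, the map $\Psi=(a_1,\dots,a_j,x_{j+1},\dots,x_{k+1})$ has an invertible strict derivative there. So it is a bi-Lipschitz map of a neighbourhood onto an open box. By (F1) and (F2),

$$
a\circ\Psi^{-1}(y,z)=(y,c(y,z))
$$

with $c$ D.C. At the image of each point under consideration, $\partial_zc=0$.

Apply (i) to $c(y,\cdot)$, which maps a box in $\mathbb R^{k+1-j}$ to $\mathbb R^{k-j}$. Since $(k+1-j)/2\le k-j$, every $y$-section of the set of values is Lebesgue null. This set is a continuous image of a Borel set, so it is measurable and Fubini's theorem applies. Countably many such neighbourhoods suffice. ∎

## 3. Necessary conditions on a Pareto front

We begin with marginal functions. Recall that $W^{1/3,3/2}(\mathbb R^k)$ consists of the $w\in L^{3/2}$ for which

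$$
\iint\frac{|w(u')-w(u)|^{3/2}}{|u'-u|^{k+1/2}}\,du'\,du<\infty .
$$

**Theorem 1** *Let $U\subset\mathbb R^k$ be open and convex, let $J$ be an open interval, and let $f:U\times J\to\mathbb R$ be D.C. For a nonempty compact interval $I\subset J$, put*

$$
\varphi(u)=\min_{x\in I}f(u,x).
$$

*Then $\varphi$ is locally Lipschitz, $\nabla\varphi\in W^{1/3,3/2}_{\rm loc}(U)$, and the graph of $\varphi$ is $C^{1,1/3}$-rectifiable.*

**Proof** We reduce to a smooth function of two variables, count the wells of the tilted marginal function, convert this count into an integral estimate, and finally return to dimension $k$.

**A - Initial setup**

Fix a closed ball $B\subset U$. On $B\times I$, write $f=g_1-g_2$, where $g_1,g_2$ are Lipschitz convex functions on $\mathbb R^{k+1}$. Add a large multiple of $\operatorname{dist}(x,I)$ to $g_1$, and put $h=g_1+g_2$. This does not change $\varphi$ on $B$. We may thus assume that $f$ and $h$ are $L$-Lipschitz on $\mathbb R^{k+1}$, that $h\pm f$ are convex, and that

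$$
\varphi(u)=\min_{x\in\mathbb R}f(u,x),\qquad f(u,x)\ge\varphi(u)+\operatorname{dist}(x,I).
$$

Write $\Delta_r\varphi(u)=\varphi(u+r)-2\varphi(u)+\varphi(u-r)$. In Steps B and C we take $k=1$ and prove that, for $\beta-\alpha\le R$,

$$
\iint_{\alpha\le u-r<u+r\le\beta}|\Delta_r\varphi(u)|^{3/2}\,\frac{du\,dr}{r^3}\le c(L,R,|I|). \tag{5}
$$

Mollifying $f$ and $h$ preserves their Lipschitz and convexity properties, and the new marginal functions converge uniformly to $\varphi$. By Fatou's lemma, we may assume that $f$ and $h$ are smooth, provided that we use only the weaker bound

$$
f(u,x)\ge\varphi(u)+\operatorname{dist}(x,I)-1. \tag{6}
$$

**B - Counting wells**

For $w\in\mathbb R$, put $\varphi_w(u)=\varphi(u)-wu$. An interval $A=(u_0,u_1)\subset(\alpha,\beta)$ is a *$(w,\delta)$-well* if

$$
\min\{\varphi_w(u_0),\varphi_w(u_1)\}>\min_{\bar A}\varphi_w+\delta .
$$

Let $N_\delta(w)$ be the largest number of pairwise disjoint wells. It is finite and lower semicontinuous in $(w,\delta)$. It vanishes unless $|w|<L$ and $\delta<2LR$. We claim that

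$$
\int_0^\infty\!\!\int_{\mathbb R}N_{s^2}(w)\,dw\,ds\le c(L,R,|I|). \tag{7}
$$

Set $I'=\{x:\operatorname{dist}(x,I)\le2LR+1\}$ and $Q=(\alpha,\beta)\times I'$. Let $\rho_s(\tau)=\tau$ for $0<\tau\le s$, and $\rho_s(\tau)=0$ otherwise.

Fix a $(w,s^2)$-well $A$ and define the Lipschitz function

$$
\sigma(x)=\min_{u\in\bar A}\,\big(f(u,x)-wu\big).
$$

Its minimum is $\mu=\min_{\bar A}\varphi_w$, attained at some $x_0$. Since $\sigma$ is coercive, there is a first point $x_1>x_0$ with $\sigma(x_1)=\mu+s^2$.

For $x\in[x_0,x_1]$, let $u(x)$ attain the minimum defining $\sigma(x)$. By the definition of a well, $u(x)$ lies in the open interval $A$. Hence $f_u(u(x),x)=w$. Moreover, (6) gives $(u(x),x)\in Q$. Wherever $\sigma$ is differentiable, $\sigma'(x)=f_x(u(x),x)$. There are two cases.

(i) *Suppose $\sigma'\le s$ almost everywhere on $(x_0,x_1)$.* Then

$$
s^2\le\int_{x_0}^{x_1}\rho_s\big(f_x(u(x),x)\big)\,dx .
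$$

(ii) *Suppose $\sigma'(x_2)>s$ for some $x_2\in(x_0,x_1)$.* Given $\tau\in(0,s)$, minimize $\sigma(x)-\tau x$ on $[x_0,x_2]$. The minimum is not at $x_2$. It is not at $x_0$ either, because

$$
\sigma(x)\le f(u(x_0),x)-wu(x_0)=\mu+o(x-x_0).
$$

So it is attained at an interior point $x_3$. Then $(u(x_3),x_3)$ is a local minimizer of $f-wu-\tau x$. Thus, for every $\tau\in(0,s)$, the gradient $\nabla f$ takes the value $(w,\tau)$ in $Q\cap(A\times\mathbb R)$. Note that $\int_0^s\rho_s(\tau)\,d\tau=s^2/2$.

Disjoint wells produce distinct points of $Q$. Summing over the wells, we obtain

$$
\frac{s^2}{2}N_{s^2}(w)\le\int\sum_{\substack{u:\ (u,x)\in Q\\ f_u(u,x)=w}}\rho_s(f_x(u,x))\,dx+\int\sum_{\substack{z\in Q\\ \nabla f(z)=(w,\tau)}}\rho_s(f_x(z))\,d\tau .
$$

Integrate in $w$, and apply the area formula to the maps $(u,x)\mapsto(f_u,x)$ and $\nabla f$. This yields

$$
\frac{s^2}{2}\int N_{s^2}(w)\,dw\le\int_Q\rho_s(f_x)\big(|f_{uu}|+|\det D^2f|\big).
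$$

Now $\int_0^\infty\rho_s(\tau)s^{-2}\,ds\le1$ for every $\tau$. Hence the left side of (7) is at most

$$
2\int_Q\big(|f_{uu}|+|\det D^2f|\big).
$$

Since $-D^2h\le D^2f\le D^2h$, we have $|f_{uu}|\le h_{uu}$ and $|\det D^2f|\le\det D^2h$. (Bounds of this kind also underlie Pokorný and Rataj, 2013.) Finally,

$$
\int_Qh_{uu}\le2L|I'|,\qquad\int_Q\det D^2h\le\pi L^2 .
$$

The last inequality holds because $\nabla h$ takes values in the disc of radius $L$ and is injective where $D^2h$ is positive definite. This proves (7).

**C - From wells to second differences**

Call an interval a *hill* if it is a well for $-\varphi_w$. The interval between the tops of two consecutive disjoint hills is a well. So there are at most $N_\delta(w)+1$ disjoint hills, and there are none if $|w|\ge L$.

Let $n_\delta(w,u)$ be the largest number of disjoint wells in $(\alpha,u)$ plus the largest number of disjoint hills in $(\alpha,u)$. The function $B_\delta(u)=\int n_\delta(w,u)\,dw$ is nondecreasing on $[\alpha,\beta]$. Extend it by constants, and let $\nu_\delta$ be its Stieltjes measure. Its total mass satisfies

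$$
\|\nu_\delta\|\le2\int N_\delta(w)\,dw+2L. \tag{8}
$$

Suppose that $\Delta_r\varphi(u)>2\delta$. Then $(u-r,u+r)$ is a well for all $w$ in an interval of length $(\Delta_r\varphi(u)-2\delta)/r$. For these $w$, we have $n_\delta(w,u+r)\ge n_\delta(w,u-r)+1$. The same argument with hills applies when $\Delta_r\varphi(u)<-2\delta$. Therefore

$$
|\Delta_r\varphi(u)|\le2\delta+r\,\nu_\delta([u-r,u+r]). \tag{9}
$$

Next, every finite measure $\nu$ on $\mathbb R$ satisfies

$$
\iint_{\{r\nu([u-r,u+r])>\delta\}}\frac{du\,dr}{r^3}\le\frac{2\|\nu\|}{\delta}. \tag{10}
$$

This is an elementary relative of the weak-type estimates of Cohen, Dahmen, Daubechies and DeVore (2003). To prove it, insert the factor

$$
1=\int_{[u-r,u+r]}\frac{d\nu(y)}{\nu([u-r,u+r])}
$$

and substitute $u=y+\theta r$, with $|\theta|\le1$. The left side of (10) becomes

$$
\int d\nu(y)\int_{-1}^1d\theta\int_{\{\Phi>\delta\}}\frac{dr}{r\Phi(r)},\qquad\Phi(r)=r\,\nu\big([y-(1-\theta)r,\;y+(1+\theta)r]\big).
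$$

The quotient $\Phi(r)/r$ is nondecreasing. If $r_0=\inf\{r:\Phi(r)>\delta\}$, then $\Phi(r)\ge\delta r/r_0$ for $r>r_0$. So the innermost integral is at most $1/\delta$, and (10) follows.

By (9) and (10), the set $\{|\Delta_r\varphi(u)|>3s^2\}$ has measure at most $2\|\nu_{s^2}\|/s^2$ with respect to $r^{-3}du\,dr$. It is empty when $s^2\ge LR$. By the layer-cake formula, the left side of (5) is at most

$$
18\sqrt3\int_0^{\sqrt{LR}}\|\nu_{s^2}\|\,ds .
$$

Now (7) and (8) give (5).

**D - Return to dimension $k$**

Apply (5) to the functions $(s,x)\mapsto f(u_0+s\theta,x)$, where $|\theta|=1$ and $u_0\perp\theta$. Integrating over $u_0$ and $\theta$ gives, for every $R$,

$$
\int_{|u|\le R}\int_{|z|\le1}\frac{|\Delta_z\varphi(u)|^{3/2}}{|z|^{k+2}}\,dz\,du<\infty .
$$

Let $\chi$ be smooth and compactly supported, and put $\psi=\chi\varphi$. Since $\varphi$ is Lipschitz, $\Delta_z\psi=\chi\Delta_z\varphi+O(|z|^2)$. So the corresponding integral for $\psi$ over $\mathbb R^k\times\mathbb R^k$ is finite. This is the second-difference characterization of the Besov space $B^{4/3}_{3/2,3/2}$, and membership of that space implies $\nabla\psi\in W^{1/3,3/2}$ (Stein, 1970, Chapter V, Section 5).

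Rectifiability follows by an argument of Calderón and Zygmund (1961). For $\lambda\in\mathbb N$, let $E_\lambda$ be the set of differentiability points $u$ of $\psi$ such that

$$
\int\frac{|\nabla\psi(u')-\nabla\psi(u)|^{3/2}}{|u'-u|^{k+1/2}}\,du'\le\lambda^{3/2}.
$$

These sets cover almost all of $\mathbb R^k$. For $u\in E_\lambda$, Hölder's inequality bounds the mean of $|\nabla\psi-\nabla\psi(u)|$ over $B(u,r)$ by $c\lambda r^{1/3}$. Let $P_u$ be the first-order Taylor polynomial of $\psi$ at $u$. Integration along rays bounds the mean of $|\psi-P_u|$ over $B(u,r)$ by $c\lambda r^{4/3}$.

For $u,u'\in E_\lambda$ and $r=|u-u'|$, the affine function $P_u-P_{u'}$ therefore has mean absolute value $O(\lambda r^{4/3})$ on $B(u,r)$. Consequently,

$$
|\psi(u)-P_{u'}(u)|\le c\lambda r^{4/3},\qquad|\nabla\psi(u)-\nabla\psi(u')|\le c\lambda r^{1/3}.
$$

By Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4), $\psi$ agrees with a $C^{1,1/3}$ function on each compact subset of $E_\lambda$. Since $\varphi$ is Lipschitz, the part of its graph over a Lebesgue null set is null. This concludes the proof. ∎

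The following example shows where the exponent comes from.

**Example 2** *Let $q\in\mathbb N$ and $\theta(s)=\operatorname{dist}(s,\mathbb Z)$. On the unit square, consider*

$$
f(u,x)=q^{-2}\theta(x-qu)+q^{-4}\theta(q^2x).
$$

*The first term has $O(q)$ kinks, each with gradient jump $O(q^{-1})$. The second has $O(q^2)$ kinks, each with gradient jump $O(q^{-2})$. So $f$ has a control function whose Lipschitz constant is bounded independently of $q$. The minimum in $x$ is attained at $x\equiv qu\pmod1$, and*

$$
\min_{0\le x\le1}f(u,x)=q^{-4}\theta(q^3u).
$$

*This function has period $r=q^{-3}$ and amplitude $r^{4/3}/2$.*

We now turn to problem $(P)$.

**Theorem 2**

*(i) If $n\le m-1$, then $F(\mathbb R^n)$ is $C^2$-rectifiable.*

*(ii) If $n=m$, then $W(P)$ is $C^{1,1/3}$-rectifiable. In particular, so is $\Sigma(P)$ when all feasible points are regular.*

**Proof** (i) The map $F$ is locally Lipschitz, so its image is null if $n<k$. Let $n=k$. By (F4), outside a Lebesgue null set, $F$ agrees piecewise with countably many $C^2$ maps. The values of such a map at points of rank less than $k$ form a null set, by the area formula. Its other values lie on countably many $C^2$ hypersurfaces.

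(ii) By Lemma 1, it suffices to treat each of the countably many unconstrained problems with objective $F_M$. We therefore assume that there are no constraints. Let $h$ control $F=(a,b)$, and let $Z$ be the set of weak local efficient solutions.

Each point of $Z$ is weakly efficient on some closed ball $B$ with rational centre and radius. Hence $F(Z)$ is covered by the countably many Lipschitz graphs of the functions $\varphi_{F(B)}$. In particular, a subset of $F(Z)$ is null if its projection to $\mathbb R^k$ is Lebesgue null. We split $Z$ into three parts.

- *Points where $h$ is not differentiable.* By (F3) and (F1), their values lie in the images of countably many D.C. maps on $\mathbb R^k$. Part (i) applies.

- *Points where $h$ is differentiable and $\operatorname{rank}a'<k$.* Their values form a null set, by Lemma 2(ii).

- *Points where $h$ is differentiable and $\operatorname{rank}a'=k$.* Near such a point, for a suitable index $i$, the map $\Psi=(a,x_i)$ is bi-Lipschitz onto an open box $U\times J$. The function $f=b\circ\Psi^{-1}$ is D.C., by (F1) and (F2). Let $\bar x\in Z$ lie in this neighbourhood, and write $\Psi(\bar x)=(u,s)$. Since $e\in\operatorname{int}K$, the point $s$ is a local minimizer of $f(u,\cdot)$. Thus
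$$
F(\bar x)=\Big(u,\ \min_{s'\in I}f(u,s')\Big)
$$
for some compact interval $I\subset J$ with rational endpoints. Countably many neighbourhoods and intervals suffice, and Theorem 1 applies to each. ∎

As a consequence, we obtain regular multipliers. Below, $\iota_C$ is the indicator function of $C$. As usual, $\partial H(\bar x)$ is the set of linear maps $T$ with $H(x)-H(\bar x)-T(x-\bar x)\in K$ for all $x$.

**Corollary 1** *Consider $(P_1)$ with $n=m$ and $C$ nonempty and compact. For every $\eta>0$, there exist a compact set $\Sigma'\subset\Sigma(P_1)$ with $\mathcal H^k(\Sigma(P_1)\setminus\Sigma')<\eta$ and a $1/3$-Hölder map $y^*:\Sigma'\to K^*\setminus\{0\}$ with the following property. Whenever $\bar x\in C$ and $F(\bar x)\in\Sigma'$, the vector $y^*=y^*(F(\bar x))$ satisfies*

$$
y^*\circ T\in\partial(y^*\circ G+\iota_C)(\bar x)\qquad\text{for all }T\in\partial H(\bar x). \tag{11}
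$$

*Moreover, for every $\varepsilon\in\operatorname{int}K$, the point $\bar x$ locally minimizes $\langle y^*,F(x)+\varepsilon|x-\bar x|\rangle$ on $C$.*

**Proof** Let $\varphi=\varphi_{F(C)}$. At almost every point $(u,\varphi(u))$ of the front, $\varphi$ is differentiable, and we set $y^*=(-\nabla\varphi(u),1)$. The epigraph of $\varphi$ is stable under addition of $K$, so $y^*\in K^*$.

Since $b\ge\varphi\circ a$ on $C$, we have

$$
\langle y^*,F(x)-F(\bar x)\rangle\ge-o(|x-\bar x|),\qquad x\in C .
$$

This proves the last assertion. It also gives the same lower bound for the convex function $\langle y^*,G(x)-G(\bar x)-T(x-\bar x)\rangle$. That function is therefore nonnegative on $C$, which is (11).

Let $S$ be one of the hypersurfaces given by Theorem 2. At almost every point of $S\cap\Sigma(P_1)$, the vector $y^*$ is normal to $S$. So $y^*$ is locally $1/3$-Hölder on the set of these points. The front has finite measure, so we may take for $\Sigma'$ a finite disjoint union of compact subsets of such sets. ∎

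Thus one multiplier serves for all $T$ in the necessary condition of Gadhi and Amrani Zerrifi (2025, Corollary 2) with $\varepsilon=0$. The same multiplier certifies $\varepsilon$-weak local quasi-efficiency for every $\varepsilon\in\operatorname{int}K$.

The next theorem shows that an obstruction persists up to $n=2m-2$.

**Theorem 3** *Let $n\le2m-2$. There is a front of positive $\mathcal H^{m-1}$-measure that is not the Pareto front of any problem $(P)$ in $n$ variables with $C$ compact and all feasible points regular.*

**Proof** We construct a front with many small valleys. We then show that a D.C. map lying above it can touch only a few of them.

**A - The front**

Put $\theta(u)=\sum_{i=1}^k\operatorname{dist}(u_i,\mathbb Z)$ and $\eta_j=2^{-j}/\sqrt k$. Choose negative integer powers of two $r_1>r_2>\cdots$ decreasing so fast that, with $d_j=\eta_jr_j$,

$$
k\sum_{i>j}d_i\le\frac{d_j}{8},\qquad r_{j-1}^{-k}\,\eta_j^{-k-1}\,r_j^{1/2}\longrightarrow0. \tag{12}
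$$

The function $\varphi(u)=\sum_{j\ge1}d_j\theta(u/r_j)$ is $1$-Lipschitz. By (1), its graph $\Sigma$ over $[0,1]^k$ is a front.

Fix $j\ge2$. A *box* is a closed cube of the grid $(r_{j-1}/2)\mathbb Z^k$ contained in $[0,1]^k$. A *valley* is a closed $\ell_1$-ball of radius $r_j/16$ centred at a point of $r_j\mathbb Z^k$ interior to a box. On each box, $\varphi$ is the sum of an affine function and a function $\psi$ such that

$$
\psi(u)\ge d_j\theta(u/r_j)\ \text{ on the box},\qquad\psi\le d_j/8\ \text{ on its valleys}. \tag{13}
$$

Let $\mathcal V_j$ be the union of all valleys. By periodicity, and since $r_j/r_{j-1}\to0$, there is $c_k>0$ such that

$$
|E\cap\mathcal V_j|\to c_k|E|\qquad\text{for every measurable }E\subset[0,1]^k. \tag{14}
$$

**B - Reduction to a contact estimate**

Suppose that $\Sigma=\Sigma(P)$ for a problem as in the statement. Then $F(\Omega)\subset\Sigma+K\subset\operatorname{epi}\varphi$. By Lemma 1, each feasible point has a neighbourhood that some $F_M$ maps into $\operatorname{epi}\varphi$. As $\Omega$ is compact, the following claim gives a contradiction.

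*Claim.* Let $F=(a,b):\mathbb R^n\to\mathbb R^m$ be D.C., with $b\ge\varphi\circ a$ on an open set $U$. Let $B\subset U$ be a closed ball, and let $Z=\{x\in B:b(x)=\varphi(a(x))\}$. Then $a(Z)\cap[0,1]^k$ is Lebesgue null.

Choose a control function $h$ such that $h-|\cdot|^2$ is convex. Since $n/2\le k$, Lemma 2(i) disposes of the points where $F'=0$. Every other point of $Z$ lies in one of the Borel sets

$$
Z_l=\{x\in Z:\ \operatorname{diam}\partial h(x)\ge1/l,\ \text{ or }F'(x)\text{ exists and }\|F'(x)\|\ge1/l\}.
$$

Fix $l$, let $j$ be large, and put $\delta=d_j/16$. The function $\Theta(u,t)=t-\varphi(u)$ is $2$-Lipschitz and nonnegative on $F(U)$. Hence

$$
\operatorname{dist}(y,F(U))\le\delta\quad\Longrightarrow\quad\Theta(y)\ge-2\delta=-d_j/8. \tag{15}
$$

**C - Properties of the sets $\partial_\delta h(x)$**

(i) *If $x,x'\in Z$ and $a(x),a(x')$ lie in different valleys of one box, then $\partial_\delta h(x)$ and $\partial_\delta h(x')$ are disjoint.*

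Indeed, a common element bounds the right side of (2) by $\delta$. Then the segment $[F(x),F(x')]$ lies within $\delta$ of $F(U)$. At some point of this segment, one of the first $k$ coordinates belongs to $r_j(\mathbb Z+\frac12)$. There, (13) gives $\Theta\le d_j/8-d_j/2$, contrary to (15).

(ii) *If $x\in Z_l$ and $u=a(x)$ lies in a valley, then*

$$
D:=\operatorname{diam}\partial_\delta h(x)\ge\frac{\eta_j}{32\sqrt k\,l}.
$$

This is clear if $\operatorname{diam}\partial h(x)\ge1/l$. Otherwise $\|F'(x)\|\ge1/l$. Fix $p\in\partial h(x)$. We first show that

$$
h(x+v)-h(x)-\langle p,v\rangle\le\delta\qquad\text{whenever }|v|\le\delta/D. \tag{16}
$$

If not, equality holds at some $v$ with $|v|<\delta/D$. Take $q\in\partial h(x+v)$ and put $\gamma=\langle q-p,v\rangle\ge\delta$. Then $q\in\partial_{\gamma-\delta}h(x)$, so

$$
p+(\delta/\gamma)(q-p)\in\partial_\delta h(x).
$$

This point is at distance at least $\delta/|v|>D$ from $p$, which is impossible. This proves (16).

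Now suppose that (ii) fails, and put $S=2\sqrt k\,r_j$. Then $lS<\delta/D$, and $B(x,lS)\subset U$ for large $j$. By (3), (15) and (16), there is a unit vector $y=(y',y'')\in\mathbb R^k\times\mathbb R$ with

$$
\Theta(F(x)+sy)\ge-2\delta\qquad\text{for }|s|\le S. \tag{17}
$$

Since $\varphi$ is $1$-Lipschitz, taking $s=\pm S$ gives $|y'|\ge|y''|-1/16$. Hence $|y'|\ge1/4$, and we can choose $s\in(0,S]$ with $|sy'|_\infty=r_j/2$.

The points $u\pm sy'$ lie in the same box as $u$, and (13) gives $\psi(u\pm sy')\ge7d_j/16$. Therefore

$$
\Theta(F(x)+sy)+\Theta(F(x)-sy)=2\psi(u)-\psi(u+sy')-\psi(u-sy')\le-\tfrac58d_j .
$$

This contradicts (17), and (ii) is proved.

**D - Comparison of volumes**

For $x\in B$ and $\delta\le1$, the convex sets $\partial_\delta h(x)$ lie in a fixed ball. Each contains a ball of radius $\sqrt\delta$, because $h-|\cdot|^2$ is convex. The sets considered in (ii) therefore have volume at least $c\,\eta_j\delta^{(n-1)/2}$, where $c>0$ does not depend on $j$.

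Let $E=a(Z_l)\cap[0,1]^k$, which is measurable. By (i), $E$ meets $O(\eta_j^{-1}d_j^{-(n-1)/2})$ valleys in each box. There are $(2/r_{j-1})^k$ boxes, and $n\le2k$. Hence

$$
|E\cap\mathcal V_j|=O\big(r_{j-1}^{-k}\,\eta_j^{-(n+1)/2}\,r_j^{\,k-(n-1)/2}\big)=O\big(r_{j-1}^{-k}\,\eta_j^{-k-1}\,r_j^{1/2}\big).
$$

By (12) and (14), $|E|=0$. This proves the claim and the theorem. ∎

## 4. Sufficient conditions and sharpness

One more variable removes every obstruction. The Cantor set below is of the kind used by Whitney (1935) and Kaufman (1979) to produce large sets of critical values.

**Lemma 3** *Let $A\subset\mathbb R^\ell$ be a nonempty compact subset of a Lipschitz image of $[0,1]^j$, and let $n\ge2j+1$. There exist a compact set $\Gamma\subset[0,1]^n$, a D.C. map $F^0:\mathbb R^n\to\mathbb R^\ell$ and a constant $c$ such that $F^0(\Gamma)=A$ and*

$$
|F^0(x)-F^0(x')|\le c\operatorname{dist}(x,\Gamma)^2
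$$

*whenever $x'$ is a nearest point of $\Gamma$ to $x$.*

**Proof** Put $s=2^n$. The cube $[0,1]^n$ contains $(s/2)^n\ge s^{2j}$ cubes of side $1/s$ at mutual distances at least $1/s$. Match $s^{2j}$ of them with the subcubes of $[0,1]^j$ of side $s^{-2}$, and iterate. This gives a Cantor set and a map from it onto $[0,1]^j$.

Two points first separated at stage $i+1$ are at distance at least $s^{-i-1}$. Their images are at distance at most $\sqrt j\,s^{-2i}$. Compose with the given Lipschitz map and restrict to the preimage of $A$. We obtain a compact set $\Gamma$ and a surjection $\Pi:\Gamma\to A$ with

$$
|\Pi(z)-\Pi(z')|\le c_0|z-z'|^2 .
$$

Define

$$
F_i^0(x)=\min_{z\in\Gamma}\big(\Pi_i(z)+2c_0|x-z|^2\big),\qquad i=1,\dots,\ell .
$$

Each function $2c_0|x|^2-F_i^0(x)$ is convex, so $F^0$ is D.C. Let $d=|x-x'|=\operatorname{dist}(x,\Gamma)$. Taking $z=x'$ gives $F_i^0(x)\le\Pi_i(x')+2c_0d^2$. The inequality $|z-x'|^2\le2|x-z|^2+2d^2$ gives $F_i^0(x)\ge\Pi_i(x')-2c_0d^2$. In particular, $F^0=\Pi$ on $\Gamma$, and the lemma follows. ∎

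**Theorem 4** *If $n\ge2m-1$, then every front in $\mathbb R^m$ is the Pareto front of a problem $(P_1)$ with $C=[0,1]^n$.*

**Proof** A front $\Sigma$ lies on the Lipschitz graph of $\varphi_\Sigma$. Apply Lemma 3 with $A=\Sigma$ and $j=k$, and put

$$
F=F^0+M\operatorname{dist}(\cdot,\Gamma)^2e,\qquad M>(1+\Lambda)c .
$$

The squared distance is D.C., so $F$ is D.C. Moreover, $F(\Gamma)=\Sigma$, and $F(x)\in\Sigma+\operatorname{int}K$ for $x\notin\Gamma$. Now apply (4). ∎

Theorems 3 and 4 give the exact threshold.

**Corollary 2** *Consider problems $(P)$ in $n$ variables with $C$ compact and all feasible points regular. Every front in $\mathbb R^m$ is the Pareto front of such a problem if and only if $n\ge2m-1$.*

To show that Theorem 2 is sharp, we use lacunary series. Put $g(s)=2+\cos2\pi s$.

**Lemma 4** *Let $\omega$ be a modulus. Let $D_j,r_j>0$ satisfy $r_j\to0$, $\sum_jD_j<\infty$ and*

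$$
\sum_{i>j}D_i+r_j\sum_{i<j}\frac{D_i}{r_i}+\omega(r_j)=o(D_j). \tag{18}
$$

*Put $\varphi(s)=-\sum_jD_jr_j\,g(s/r_j)$. For small $c>0$, the set*

$$
\Sigma=\{(u,c\varphi(u_1)):u\in[0,1]^k\}
$$

*is a front of positive measure and is purely $C^{1,\omega}$-unrectifiable.*

**Proof** The function $\varphi$ is $C^1$ and Lipschitz, so $\Sigma$ is a front for small $c$. By (18), uniformly in $s$,

$$
\varphi'(s)-\varphi'(s+r_j/2)=4\pi D_j\sin(2\pi s/r_j)+o(D_j).
$$

Let $E\subset[0,1]$ have positive measure. The part of $E$ on which $\sin(2\pi s/r_j)\ge1/2$ has measure tending to $|E|/3$. The part on which $s+r_j/2\notin E$ has measure tending to zero. So, for large $j$, there are points $s$ and $s+r_j/2$ of $E$ at which the values of $\varphi'$ differ by at least $D_j$. Since $\omega(r_j)=o(D_j)$, the restriction of $\varphi'$ to $E$ does not have modulus $O(\omega)$.

Suppose that a $C^{1,\omega}$ hypersurface meets $\Sigma$ in positive measure. Their tangent planes agree almost everywhere on the intersection. Hence $u\mapsto\varphi'(u_1)$ has modulus $O(\omega)$ on a subset of $[0,1]^k$ of positive measure. Fubini's theorem then contradicts the previous paragraph. ∎

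**Theorem 5** *Let $\omega$ be a modulus, and suppose that either*

*(i) $n=m$ and $\omega(t)=o(t^{1/3})$ as $t\to0$; or*

*(ii) $n\ge m+1$.*

*Then there is a problem $(P_1)$, with $C$ a compact box in $\mathbb R^n$, whose Pareto front has positive $\mathcal H^{m-1}$-measure and is purely $C^{1,\omega}$-unrectifiable. In case (i), $G$ and $H$ can be taken of class $C^1$.*

**Proof** For (i), we superpose smooth versions of Example 2 in such a way that all of them are minimized at the same point.

**A - The building blocks**

Put $\gamma_0=1$. For integers $q_j\ge3$, define

$$
\gamma_j=\frac{\gamma_{j-1}}{q_j^2},\qquad r_j=\frac{\gamma_j}{q_j},\qquad D_j=2^{-j}\gamma_jq_j=2^{-j}\gamma_{j-1}^{2/3}\,r_j^{1/3}.
$$

Then

$$
\sum_{i>j}D_i\le\frac{D_j}{q_j},\qquad\frac{r_j}{D_j}=\frac{2^j}{q_j^2},\qquad\frac{\omega(r_j)}{D_j}=2^j\gamma_{j-1}^{-2/3}\,\frac{\omega(r_j)}{r_j^{1/3}} .
$$

Choosing the $q_j$ successively large enough ensures (18).

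Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $(s,x)\in\mathbb R^2$, set

$$
\chi_j(v)=\sum_{l\in\mathbb Z}\chi\Big(\frac{v-l\gamma_{j-1}}{\gamma_j}\Big),\qquad f_j(s,x)=-2^{-j}\gamma_j^2\,\chi_j(x-q_js)\,g(s/r_j).
$$

The terms of $\chi_j$ have disjoint supports, so $0\le\chi_j\le1$. Since $|f_j|+|\nabla f_j|=O(D_j)$, the function $f=\sum_jf_j$ is of class $C^1$.

**B - A control function**

In the coordinates $x$ and $v=x-q_js$, we have

$$
f_j=-2^{-j}\gamma_j^2\,\chi_j(v)\,g\big((x-v)/\gamma_j\big).
$$

The second derivatives in these coordinates are $O(2^{-j})$. They vanish unless $v$ belongs to $A_j=\gamma_{j-1}\mathbb Z+[-2\gamma_j,2\gamma_j]$.

Define $\Psi_j$ by $\Psi_j(0)=\Psi_j'(0)=0$ and $\Psi_j''=\mathbf 1_{A_j}$. For a constant $c_1$ independent of $j$, the $C^1$ convex function

$$
h_j=c_12^{-j}\big(x^2+\Psi_j(x-q_js)\big)
$$

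controls $f_j$. Furthermore,

$$
|\Psi_j'(v)|\le4|v|/q_j^2+4\gamma_j .
$$

For $|s|,|x|\le R$, this gives $q_j|\Psi_j'(x-q_js)|\le8R+4$. Thus $\sum_jh_j$ converges in $C^1$ on bounded sets, and its sum controls $f$.

**C - The marginal function**

We have $f_j(s,x)\ge-D_jr_j\,g(s/r_j)$, with equality when

$$
x\in q_js+\gamma_{j-1}\mathbb Z+[-\gamma_j,\gamma_j].
$$

Every closed interval of length $2\gamma_{j-1}$ contains a component of this set, and that component has length $2\gamma_j$. Starting from $[-1,1]$, we obtain nested closed intervals. At their common point, equality holds for all $j$. Therefore

$$
\min_{|x|\le1}f(s,x)=-\sum_jD_jr_j\,g(s/r_j)=\varphi(s).
$$

Take $C=[0,1]^k\times[-1,1]$ and $F(u,x)=(u,cf(u_1,x))$. By (4), the Pareto front is the set $\Sigma$ of Lemma 4. Both $F$ and its control function are $C^1$, so $G$ and $H$ can be taken $C^1$. This proves (i).

**D - The case $n\ge m+1$**

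Put $D_j=1/j!$, and choose $r_j$ decreasing fast enough for (18). Let $\varphi$, $c$ and $\Sigma$ be as in Lemma 4. Apply Lemma 3, with $j=1$ and $n=3$, to the curve $\{(s,c\varphi(s)):0\le s\le1\}$. On $[0,1]^3\times[0,1]^{k-1}$, define

$$
F(x,u_2,\dots,u_k)=\big(F_1^0(x),\,u_2,\dots,u_k,\,F_2^0(x)+M\operatorname{dist}(x,\Gamma)^2\big).
$$

For large $M$, the inclusions in (4) hold as in Theorem 4, so the Pareto front is $\Sigma$. This problem has $k+2=m+1$ variables. For larger $n$, add variables on which $F$ does not depend. ∎

**Remark 1** *Take $\omega(t)=t^{1/3}/\log(1/t)$ near $0$ in Theorem 5(i). The resulting front is purely $C^{1,\alpha}$-unrectifiable for every $\alpha>1/3$. The same construction shows that the Hölder exponent in Theorem 1 is optimal. It is also optimal in Corollary 1. Indeed, at a minimizer in $x$ the function $f(\cdot,x)$ touches $\varphi$ from above. So, for $u\in(0,1)^k$, condition (11) forces $y^*$ to be a multiple of $(-c\varphi'(u_1),0,\dots,0,1)$.*

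## 5. Conclusion

In finite dimensions and under a local error bound, the regularity that the D.C. structure guarantees for a Pareto front is decided by the difference $n-m$. The front is $C^2$-rectifiable when this difference is negative, and $C^{1,1/3}$-rectifiable when it is zero. The exponent $1/3$ is optimal, and no modulus is guaranteed when the difference is positive. For problems on compact sets, all fronts occur exactly when $n\ge2m-1$.

Two questions remain open. The first is to describe intrinsically the fronts that occur when $m\le n\le2m-2$. The second is whether Theorem 1 leads to optimal adaptive methods for approximating fronts and their multipliers.

## 6. References

Alberti, G. (1994) On the structure of singular sets of convex functions. *Calc. Var. Partial Differential Equations* 2: 17-27.

Anzellotti, G. and Serapioni, R. (1994) $C^k$-rectifiable sets. *J. Reine Angew. Math.* 453: 1-20.

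Bates, S. M. (1993) Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117: 279-283.

Bolte, J., Le, Q.-T., Pauwels, E. and Vaiter, S. (2024) Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

Calderón, A. P. and Zygmund, A. (1961) Local properties of solutions of elliptic partial differential equations. *Studia Math.* 20: 171-225.

Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2003) Harmonic analysis of the space BV. *Rev. Mat. Iberoamericana* 19: 235-263.

de Melo, W. (1976) On the structure of the Pareto set of generic mappings. *Bol. Soc. Brasil. Mat.* 7: 121-126.

Gadhi, N. A. and Amrani Zerrifi, I. (2025) Optimality conditions for ε-weak local quasi-efficient solutions of D.C. vector optimization problems. *Control and Cybernetics* 54: 289-308.

Gadhi, N. and Metrane, A. (2004) Sufficient optimality condition for vector optimization problems under D.C. data. *J. Glob. Optim.* 28: 55-66.

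Guo, X. L. and Li, S. J. (2014) Optimality conditions for vector optimization problems with difference of convex maps. *J. Optim. Theory Appl.* 162: 821-844.

Hartman, P. (1959) On functions representable as a difference of convex functions. *Pacific J. Math.* 9: 707-713.

Kaufman, R. (1979) A singular map of a cube onto a square. *J. Differential Geom.* 14: 593-594.

Kiselman, C. O. (1986) How smooth is the shadow of a smooth convex body? *J. London Math. Soc.* (2) 33: 101-109.

Lovison, A. and Pecci, F. (2014) Hierarchical stratification of Pareto sets. arXiv:1407.1755.

Minty, G. J. (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29: 341-346.

Pavlica, D. and Zajíček, L. (2006) Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. *Indiana Univ. Math. J.* 55: 1195-1207.

Pokorný, D. and Rataj, J. (2013) Normal cycles and curvature measures of sets with d.c. boundary. *Adv. Math.* 248: 963-985.

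Smale, S. (1973) Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In: M. Peixoto, ed., *Dynamical Systems*. Academic Press, New York, 531-544.

Stein, E. M. (1970) *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton.

Veselý, L. and Zajíček, L. (1989) Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* 289.

Whitney, H. (1935) A function not constant on a connected set of critical points. *Duke Math. J.* 1: 514-517.

Zajíček, L. (1979) On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29: 340-348.
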